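\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\suf}{suf}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ndeg}{ndeg}

\begin{document}

\title{Breakdown and Exact Masking of Contaminated Chains of Variable Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chain of variable memory is observed after each symbol has been replaced, with probability $\eps$, by a zero or by the simultaneous symbol of an independent chain. Garcia and Moreira showed that the truncated context tree can be recovered when $\eps$ is below a constant times the smallest gap $D$ between transition probabilities. We find the optimal tolerance. Fix a truncation level $K\ge2$ and a sufficiently small non-nullness constant, and consider chains whose continuity rates sum to at most $\beta$, where $6D\le\beta\le1$. The largest unknown level $\eps\le1/2$ that some estimator tolerates has order $D/\beta$ in the first regime and $\min\{D/\beta,\sqrt D\}$ in the second.

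The square root comes from an exact cancellation: the contaminant can turn the observations into fair coin tosses. On the binary alphabet this happens at every $\eps$, for some chain with any prescribed context tree. For a fixed finite binary tree and non-nullness constant, the largest gap that can be erased has order $\eps^r$, where $r-2$ is the largest nondeterministic degree of a level of the tree.
\end{abstract}

\section{Introduction}

How much contamination can a chain of variable memory bear before no method can recover its context tree? We answer this question, up to constants, for the two contamination regimes of Garcia and Moreira (2013).

In a chain of variable memory, the law of the next symbol depends on a suffix of the past, called the context, whose length depends on the past. The contexts form the leaves of a tree. The model and the algorithm Context, which estimates the tree, are due to Rissanen (1983); see also B\"uhlmann and Wyner (1999).

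Collet, Galves and Leonardi (2008) proved that a version of this algorithm withstands rare independent flips. Garcia and Moreira (2013) did the same for \emph{zero inflation}, where a symbol is replaced by $0$ with probability $\eps$, and for \emph{process contamination}, where it is replaced by the symbol of an independent chain. These results require $\eps$ to be smaller than a constant times $D$, the smallest gap that the algorithm has to detect.

Our first result identifies the optimal tolerance for a fixed truncation level $K\ge2$ and a fixed small non-nullness constant. Let $\beta$ bound the sum of the continuity rates, and assume $6D\le\beta\le1$. Among unknown levels $\eps\le1/2$, recovery is possible up to order
\[
\frac D\beta\quad\text{under zero inflation},\qquad
\min\Big\{\frac D\beta,\sqrt D\Big\}\quad\text{under process contamination},
\]
and no estimator does better. So the linear tolerance has the right order when $\beta$ is of order one, and it can be improved when $\beta$ is small. The optimal order is attained by the algorithm Context, with no assumption on the contaminant other than independence.

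Our second result explains the square root. For a binary chain with weak enough memory, we construct an independent contaminant that makes the observed process \emph{exactly} i.i.d. This contaminant is itself non-null and has summable continuity rate. Every binary context tree can be hidden in this way, at every noise level. For a finite tree $\cT$ and a fixed non-nullness constant, the largest gap that can be hidden has order $\eps^{r(\cT)}$. The exponent is given by the nondeterministic degree, a complexity measure of Boolean functions studied by de Wolf (2003). It equals $2$ for complete trees and $d+1$ for the comb of depth $d$.

Section~\ref{sec:def} contains the definitions, Section~\ref{sec:res} the statements and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:comp} relates the results to earlier work and says what remains open.

\section{Definitions}\label{sec:def}

Let $\cA=\{0,\dots,N-1\}$ with $N\ge2$. A string $w=w_{-k}^{-1}$ has length $l(w)=k$, and $\suf(w)=w_{-k+1}^{-1}$. We write $v\prec w$ if $v$ is a proper, possibly empty, suffix of $w$. For a process ${\bf U}$ on $\cA$, set
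\[
p_U(a|w)=\PP(U_0=a\mid U_{-l(w)}^{-1}=w),\qquad
\Delta_U(w)=\max_{a\in\cA}|p_U(a|w)-p_U(a|\suf(w))|.
\]
We call $\Delta_U(w)$ the \emph{gap} at $w$.

\begin{definition}
A \emph{chain} is a stationary process ${\bf X}$ whose kernel $p_X(a|x)$, $x\in\cA^{\{\dots,-2,-1\}}$, satisfies $\alpha_X:=\inf_{a,x}p_X(a|x)>0$ and $\beta_X:=\sum_{k\ge0}\beta_{k,X}<\infty$, where
\[
\beta_{k,X}=\sup\Big\{\Big|1-\frac{p_X(a|x)}{p_X(a|y)}\Big|:\ a\in\cA,\ x_{-k}^{-1}=y_{-k}^{-1}\Big\}.
\]
\end{definition}

Such a kernel has exactly one stationary law (see Fern\'andez and Galves, 2002).

A finite string $v$ is \emph{internal} if $p_X(\cdot|x)$ is not the same for all pasts $x$ ending in $v$. A finite \emph{context} is a non-internal string whose proper suffixes are all internal. Giving a context tree $\cT$, finite or not, amounts to giving its set $\cI$ of internal strings, which is closed under taking suffixes. We write $\cI_k$ for the internal strings of length $k$, and $\cT_X$ for the tree of ${\bf X}$.

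The truncated tree $\cT|_K$ consists of the contexts of length at most $K$ together with $\cI_K$. It determines, and is determined by, $\cI_0,\dots,\cI_{K-1}$. As in Garcia and Moreira (2013), $D_d({\bf X})$ is the smallest nonzero value of $\Delta_X$ on $\cT_X|_d$.

\begin{definition}
The class $\cM=\cM(K,d,\alpha,\beta,D)$ consists of the chains with $\alpha_X\ge\alpha$ and $\beta_X\le\beta$ that have the following property. For every internal $v$ with $l(v)<K$, there is $w\succ v$ with $l(w)\le d$ and $\Delta_X(w)\ge D$.
\end{definition}

With the depth $d$ chosen by Garcia and Moreira, this property holds for $D=D_d({\bf X})$.

\paragraph{Algorithm Context.}
Given a sample $Z_1,\dots,Z_n$ with $n>d$, and a string $w$ with $l(w)\le d$, put
\[
\hat\mu_n(wa)=\frac1{n-d}\sum_{t=d+1}^n{\bf 1}\{Z_{t-l(w)}^t=wa\},\qquad
\hat\mu_n(w\cdot)=\sum_{a\in\cA}\hat\mu_n(wa).
\]
Let $\hat p_n(a|w)=\hat\mu_n(wa)/\hat\mu_n(w\cdot)$, with $0/0=1/N$, and let $\Delta_n(w)$ be the gap computed from $\hat p_n$. The estimator $\hat\cT_n^{\delta,d}$ is the tree whose internal strings are the proper suffixes of those $w$ with $1\le l(w)\le d$ and $\Delta_n(w)>\delta$. This is the rule of Galves and Leonardi (2008), with unsmoothed counts over a common range of times and with the output completed to a tree.

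\section{Contamination Regimes and Results}\label{sec:res}

Let ${\bf X}$ be a chain and let ${\bf Y}$ be any process on $\cA$, called the \emph{contaminant}. Let ${\boldsymbol\xi}$ be an i.i.d.\ sequence in $\{0,1\}$ with $\PP(\xi_t=0)=\eps\in(0,1)$. The three processes are always independent. We observe
\[
Z_t=X_t\ \text{ if }\xi_t=1,\qquad Z_t=Y_t\ \text{ if }\xi_t=0.
\]
This is \emph{process contamination} at level $\eps$. \emph{Zero inflation} is the case $Y_t\equiv0$.

\subsection{Recovery}

Define
\[
\eta=\frac{3e^{2\beta}}{\alpha}\times
\begin{cases}
\eps\beta&\text{under zero inflation},\\
\eps\beta+\eps^2&\text{under process contamination}.
\end{cases}
\]

\begin{theorem}\label{th:gap}
Suppose $\alpha_X\ge\alpha$, $\beta_X\le\beta$ and $\eps\le1/2$. For every contaminant, stationary or not, and every nonempty finite string $w$,
\[
|\Delta_Z(w)-(1-\eps)\Delta_X(w)|\le\eta .
\]
\end{theorem}

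\begin{theorem}\label{th:rec}
Suppose ${\bf X}\in\cM$, $\eps\le1/2$ and $\eta\le D/8$. For every contaminant and every $n\ge2d$,
\[
\PP\big(\hat\cT_n^{D/4,d}|_K\ne\cT_X|_K\big)\le4(N+1)N^d
\exp\Big\{-\frac{nD^2[(1-\eps)\alpha]^{2d}}{3200(d+1)^2e^{2\beta}}\Big\}.
\]
In particular, almost surely the two truncated trees agree for all large $n$.
\end{theorem}

\subsection{Exact masking}

In this subsection $N=2$, and we write $-1,+1$ for the letters $0,1$. We say that ${\bf Y}$ \emph{masks} ${\bf X}$ at level $\eps$ if ${\bf Z}$ is i.i.d.

For finite $B\subset\mathbb Z$, let $x_B=\prod_{i\in B}x_i$. A \emph{weight} is a translation invariant real function $J$ on the nonempty finite subsets of $\mathbb Z$. Put
\[
\|J\|_R=\sum_{B\ni0}|J(B)|\,R^{|B|}(1+\diam B).
\]
Every binary kernel of finite order has the form
\begin{equation}\label{eq:kernel}
p_X(x_0|x_{-\infty}^{-1})=\frac12\Big(1+\sum_{B:\,\max B=0}J(B)x_B\Big)
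\end{equation}
for a unique weight $J$. Moreover, any weight with $\|J\|_1<1$ defines a chain through \eqref{eq:kernel}. Indeed the kernel is then non-null, and $\beta_{k,X}$ is at most a constant times $\sum_{\max B=0,\,\diam B>k}|J(B)|$, which is summable in $k$.

\begin{theorem}\label{th:mask}
Let ${\bf X}$ be a binary chain with kernel \eqref{eq:kernel}, and let $\eps\in(0,1)$.
\begin{enumerate}
\item[(1)] If $\|J\|_{e^3/\eps}\le1/8$, there is a chain ${\bf Y}$ with $\alpha_Y\ge2/5$ and $\beta_Y\le3/8$ for which ${\bf Z}$ is a sequence of fair coin tosses.
\item[(2)] Suppose that ${\bf X}$ has order at most $d$, that $\alpha_X\ge\alpha$, and that some contaminant makes $Z_{-d},\dots,Z_0$ independent. Then $|J(B)|\le(C\eps)^{|B|}$ whenever $|B|\ge2$, where $C=C(d,\alpha)$.
\end{enumerate}
\end{theorem}

For a nonempty set $I\subseteq\{-1,1\}^k$, the \emph{nondeterministic degree} $\ndeg(I)$ is the least degree of a real polynomial whose restriction to the cube is nonzero exactly on $I$. For a finite tree whose longest context has length $d\ge1$, define
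\[
r(\cT)=2+\max_{0\le k<d}\ndeg(\cI_k).
\]

\begin{theorem}\label{th:tree}
Let $\cT$ be a binary context tree and let $\eps\in(0,1)$.
\begin{enumerate}
\item[(1)] Whether $\cT$ is finite or not, there are chains ${\bf X}$ and ${\bf Y}$ with $\cT_X=\cT$ for which ${\bf Z}$ is a sequence of fair coin tosses.
\item[(2)] Let $\cT$ have finite depth $d\ge1$, and let $0<\alpha<1/2$. Let $\bar D(\eps)$ be the supremum of $D_d({\bf X})$ over the chains with $\cT_X=\cT$ and $\alpha_X\ge\alpha$ that can be masked at level $\eps$. Then
\[
c\,\eps^{r(\cT)}\le\bar D(\eps)\le C\,\eps^{r(\cT)},
\]
where $c,C>0$ depend only on $\cT$ and $\alpha$. The lower bound holds with a chain as contaminant.
\end{enumerate}
\end{theorem}

Complete trees have $r=2$. A nonzero function of degree $j$ on the cube is nonzero on at least a fraction $2^{-j}$ of it (see de Wolf, 2003, Section 2.1). Hence
\[
d+1-\log_2|\cI_{d-1}|\le r(\cT)\le d+1 .
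\]
The comb, which has one internal string at each level, therefore has $r=d+1$. In this sense, sparse trees are the hardest to erase.

\subsection{The breakdown level}

We return to an arbitrary $N\ge2$.

\begin{theorem}\label{th:lower}
There is an absolute constant $C_0$ with the following property. Let $2\le K\le d$, $\alpha\le\frac2{5(N-1)}$, $0<6D\le\beta\le1$ and $\eps\le1/2$.
\begin{enumerate}
\item[(1)] If $\eps\ge C_0\min\{KD/\beta,\sqrt D\}$, there are ${\bf X},{\bf X}'\in\cM$ with $\cT_X|_K\ne\cT_{X'}|_K$, and chains ${\bf Y},{\bf Y}'$, such that the pairs $({\bf X},{\bf Y})$ and $({\bf X}',{\bf Y}')$ give the same observed law at level $\eps$.
\item[(2)] If $\eps\ge C_0KD/\beta$, there are ${\bf X},{\bf X}'\in\cM$ with $\cT_X|_K\ne\cT_{X'}|_K$, and $\eps'\in(0,\eps)$, such that the zero inflations of ${\bf X}$ at level $\eps$ and of ${\bf X}'$ at level $\eps'$ have the same law.
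\end{enumerate}
\end{theorem}

Let $\eps^*_{\rm proc}$ be the supremum of the numbers $\bar\eps\le1/2$ for which some sequence of estimators equals $\cT_X|_K$ with probability tending to one, for every ${\bf X}\in\cM$, every chain ${\bf Y}$ and every $\eps\le\bar\eps$. The estimators may use $\bar\eps$ and the parameters of $\cM$. Define $\eps^*_{\rm zero}$ in the same way for zero inflation.

\begin{corollary}\label{cor}
Let $2\le K\le d$, $\alpha\le\frac2{5(N-1)}$ and $0<6D\le\beta\le1$. With $c_0=\alpha/(48e^2)$,
\[
c_0\frac D\beta\le\eps^*_{\rm zero}\le C_0K\frac D\beta,
\]
\[
c_0\min\Big\{\frac D\beta,\sqrt D\Big\}\le\eps^*_{\rm proc}\le C_0\min\Big\{K\frac D\beta,\sqrt D\Big\}.
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

Throughout, $\lambda=\eps/(1-\eps)$, and $\PP_y$ denotes probability when the contaminant is a fixed sequence $y$.

\subsection{Proof of Theorem \ref{th:gap}}

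We need two lemmas. They follow the argument of Collet, Galves and Leonardi (2008), carried out conditionally on the contaminant.

\begin{lemma}\label{l:dist}
For all $b\in\cA$ and all finite, possibly empty, strings $u,v$,
\[
e^{-\beta}p_X(b|u)\le\PP\big(X_0=b\mid X_{-l(u)}^{-1}=u,\ X_1^{l(v)}=v\big)\le e^{\beta}p_X(b|u).
\]
\end{lemma}

\begin{proof}
For any two infinite pasts, the probabilities that the next symbols spell $v$ differ by a factor of at most $\prod_k(1+\beta_{k,X})\le e^\beta$. By averaging, the same holds for the finite pasts $ub$ and $ub'$. Now apply Bayes' formula.
\end{proof}

\begin{lemma}\label{l:filter}
For every $y$, every $a\in\cA$ and every string $w$ of length $k\ge0$,
\[
|\PP_y(X_0=a\mid Z_{-k}^{-1}=w)-p_X(a|w)|\le\lambda\beta e^\beta/\alpha .
\]
\end{lemma}

\begin{proof}
Let $E=\{Z_{-k}^{-1}=w\}$. Under $\PP_y$, the $Z_t$ are independent given ${\bf X}$. The conditional probability of $Z_t=w_t$ is at least $1-\eps$ if $X_t=w_t$, and at most $\eps$ otherwise.

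Fix $t\in[-k,-1]$ and condition on the other coordinates of $X_{-k}^{-1}$. By Lemma~\ref{l:dist}, the event $X_t=w_t$ then has probability at least $\alpha e^{-\beta}$. Bayes' formula and averaging give
\[
\PP_y(X_t\ne w_t\mid E)\le\lambda e^\beta/\alpha .
\]
Now $\PP_y(X_0=a|E)=\EE_y[p_X(a|X_{-k}^{-1})\mid E]$. If the most recent disagreement between $X_{-k}^{-1}$ and $w$ is at time $-j-1$, the integrand is within $\beta_{j,X}$ of $p_X(a|w)$. If there is no disagreement, it equals $p_X(a|w)$. Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gap}]
Let $k=l(w)$, $b=w_{-k}$, $E=\{Z_{-k}^{-1}=w\}$ and $E'=\{Z_{-k+1}^{-1}=\suf(w)\}$. We have
\[
p_Z(a|w)=(1-\eps)\PP(X_0=a|E)+\eps\PP(Y_0=a|E),
\]
and similarly for $\suf(w)$ and $E'$. Lemma~\ref{l:filter}, averaged over $y$, yields
\begin{equation}\label{eq:split}
|\Delta_Z(w)-(1-\eps)\Delta_X(w)|\le\frac{2\eps\beta e^\beta}\alpha
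+\eps\max_a|\PP(Y_0=a|E)-\PP(Y_0=a|E')| .
\end{equation}
Under zero inflation the last term vanishes, and we are done.

In general, the law of ${\bf Y}$ given $E$ has a density with respect to its law given $E'$. This density is proportional to
\[
L(y)=\PP_y(Z_{-k}=b|E')=(1-\eps)\PP_y(X_{-k}=b|E')+\eps{\bf 1}\{y_{-k}=b\}.
\]
The number $\PP_y(X_{-k}=b|E')$ is an average over $v$ of $\PP(X_{-k}=b\mid X_{-k+1}^{-1}=v)$. By Lemma~\ref{l:dist}, it is within a factor $e^\beta$ of $\PP(X_0=b)\ge\alpha$. Hence
\[
\frac{\sup L}{\inf L}\le M:=e^{2\beta}+\frac{\lambda e^\beta}\alpha .
\]
So the density lies in $[1/M,M]$, and the maximum in \eqref{eq:split} is at most $M-1$. To conclude, use $\lambda\le2\eps$ and $e^{2\beta}-1\le2\beta e^{2\beta}\le\beta e^{2\beta}/\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rec}}

The next lemma is the standard derivation of concentration from a coupling; compare Chazottes, Collet, K\"ulske and Redig (2007).

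\begin{lemma}\label{l:conc}
Let $F$ be a function of $(X_t,\xi_t)_{t=1}^n$ that changes by at most $L$ when one pair is changed. Then, for $s>0$,
\[
\PP(|F-\EE F|>s)\le2\exp\{-2s^2/(nL^2e^{2\beta})\}.
\]
\end{lemma}

\begin{proof}
Continue two arbitrary pasts with the same coins, coupling the symbols maximally at each step. When the last $k$ symbols agree, the next ones agree with probability at least $1/(1+\beta_{k,X})$. Thus, whatever has happened so far, the probability of no further disagreement is at least $e^{-\beta}$. The expected number of future disagreements is therefore at most $e^\beta-1$.

It follows that changing the $t$-th pair changes $\EE[F\mid(X_i,\xi_i)_{i=1}^t]$ by at most $Le^\beta$. Apply the Azuma--Hoeffding inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rec}]
It suffices to prove the bound under each $\PP_y$. Let $T$ be uniform on $\{d+1,\dots,n\}$ and independent of everything else. Let $\tilde{\bf Z}$ be the contamination of ${\bf X}$ by $\tilde Y_t=y_{T+t}$. By stationarity of $({\bf X},{\boldsymbol\xi})$, for $l(w)\le d$,
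\[
\EE_y\hat\mu_n(wa)=\PP(\tilde Z_{-l(w)}^0=wa),\qquad
\EE_y\hat\mu_n(w\cdot)\ge q:=[(1-\eps)\alpha]^d .
\]
There are at most $2(N+1)N^d$ frequencies $\hat\mu_n(wa)$ and $\hat\mu_n(w\cdot)$. Lemma~\ref{l:conc} applies to each of them with $L=2(d+1)/n$. So, outside an event whose probability is at most the stated bound, all of them are within $qD/40$ of their means.

In that case $|\hat p_n(a|w)-p_{\tilde Z}(a|w)|\le D/20$. Theorem~\ref{th:gap}, applied to $\tilde{\bf Z}$, gives
\[
|\Delta_n(w)-(1-\eps)\Delta_X(w)|\le D/10+D/8<D/4\qquad(1\le l(w)\le d).
\]
If $\Delta_n(w)>D/4$, then $\Delta_X(w)>0$, so all proper suffixes of $w$ are internal. If $\Delta_X(w)\ge D$, then $\Delta_n(w)>D/4$. By the definition of $\cM$, the internal strings of length less than $K$ are found exactly. The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\subsection{Proof of Theorem \ref{th:mask}}

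We use three lemmas. The first shows that contamination acts linearly on cumulants. The other two pass from kernels to cumulants and back.

For a bounded real process ${\bf U}$ and a nonempty finite $S\subset\mathbb Z$, let $\kappa_U(S)$ be the joint cumulant of $(U_i)_{i\in S}$. It is the coefficient of $t_S$ in $\log\EE\prod_{i\in S}(1+t_iU_i)$. The moment $\EE U_S$ is the sum, over the partitions of $S$, of the products of the cumulants of the blocks. For a process with values $\pm1$ and a finite $\Lambda\subset\mathbb Z$, this gives
\begin{equation}\label{eq:Q}
2^{|\Lambda|}\PP(U_i=x_i,\ i\in\Lambda)=\EE\prod_{i\in\Lambda}(1+x_iU_i)
=\sum_{\{S_j\}}\prod_j\kappa_U(S_j)x_{S_j}.
\end{equation}
The sum is over all families of disjoint nonempty subsets of $\Lambda$, including the empty family. In particular, the cumulants determine the law. See Sturmfels and Zwiernik (2013) for these coordinates.

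The first lemma is a lattice analogue of the classical rule for factorial cumulants under thinning and superposition of point processes.

\begin{lemma}\label{l:add}
For every nonempty finite $S$,
\[
\kappa_Z(S)=(1-\eps)^{|S|}\kappa_X(S)+\eps^{|S|}\kappa_Y(S).
\]
\end{lemma}

\begin{proof}
Since the coins are independent, $\EE[Z_S|{\bf X},{\bf Y}]=\prod_{i\in S}((1-\eps)X_i+\eps Y_i)$. So ${\bf Z}$ and $(1-\eps){\bf X}+\eps{\bf Y}$ have the same moments, and hence the same cumulants, over distinct times. Cumulants are multilinear, and they add over independent processes.
\end{proof}

Lemma~\ref{l:add} dictates the cumulants of a mask. We must show that they are the cumulants of a chain. For this we use the cluster expansion theorem of Koteck\'y and Preiss (1986), in the form given by Friedli and Velenik (2017, Chapter 5, in particular Theorem 5.4).

\paragraph{Cluster expansion.}
Consider finitely many \emph{polymers} $\gamma$, each with a nonempty finite support $V(\gamma)\subset\mathbb Z$ and an activity $z(\gamma)$. Let $\Xi(z)$ be the sum of $\prod z(\gamma)$ over all sets of polymers with disjoint supports. A \emph{cluster} $\Gamma$ is a nonempty finite multiset of polymers whose supports have a connected intersection graph. Write $V(\Gamma)$ for the union of these supports, and $z^\Gamma$ for the product of the activities, with multiplicity.

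There are real coefficients $\varphi(\Gamma)$, depending only on that graph and on the multiplicities, with the following property. If $|z|\le u$ and
\begin{equation}\label{eq:KP}
\sum_{\gamma:\,V(\gamma)\ni i}u(\gamma)e^{|V(\gamma)|}\le1\quad\text{for all }i,
\end{equation}
then
\begin{equation}\label{eq:CE}
\Xi(z)=\exp\sum_\Gamma\varphi(\Gamma)z^\Gamma,\qquad
\sum_{\Gamma\ni\gamma}|\varphi(\Gamma)|u^\Gamma\le u(\gamma)e^{|V(\gamma)|}\quad\text{for all }\gamma .
\end{equation}
The inequality extends to countably many polymers by monotone convergence.

\begin{lemma}\label{l:JtoK}
If $R\ge1$ and $\|J\|_{e^2R}\le1$, then the chain \eqref{eq:kernel} satisfies $\|\kappa_X\|_R\le\|J\|_{e^2R}$.
\end{lemma}

\begin{proof}
Let $\Lambda=[-n,n]$, and let $X^{(n)}$ have the law
\begin{equation}\label{eq:free}
\prod_{i\in\Lambda}\frac12\Big(1+\sum_{B\subseteq\Lambda,\ \max B=i}J(B)x_B\Big).
\end{equation}
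Each factor is a positive transition probability. Take as polymers the nonempty families $\gamma$ of nonempty subsets of $\Lambda$ that have distinct maxima and a connected intersection graph. Let $V(\gamma)$ be the union of the family, and let $O(\gamma)$ be the set of points that it covers an odd number of times. Put $z(\gamma)=t_{O(\gamma)}\prod_{B\in\gamma}J(B)$. Then
\begin{equation}\label{eq:gen}
\EE\prod_{i\in\Lambda}(1+t_iX_i^{(n)})=\Xi(z).
\end{equation}
Indeed, for $t\in\{-1,1\}^\Lambda$ this follows by expanding \eqref{eq:free} and grouping the chosen sets into connected components. Both sides are multilinear in $t$, so they agree everywhere.

Let $\omega(B)=|J(B)|R^{|B|}(1+\diam B)$ and $u(\gamma)=\prod_{B\in\gamma}\omega(B)$. To check \eqref{eq:KP}, let $F_j(B)$ be the sum of $\prod_{B'\in\gamma}\omega(B')e^{|B'|}$ over the polymers $\gamma\ni B$ with at most $j$ members. We claim that $F_j(B)\le\omega(B)e^{2|B|}$. This is trivial for $j=0$. Removing $B$ from $\gamma$ leaves smaller polymers, each of which contains a set meeting $B$. By induction,
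\[
F_j(B)\le\omega(B)e^{|B|}\prod_{B'\cap B\ne\emptyset}\big(1+F_{j-1}(B')\big)
\le\omega(B)e^{|B|}\exp\big(|B|\,\|J\|_{e^2R}\big),
\]
which proves the claim. Summing over $B\ni i$, we get
\begin{equation}\label{eq:poly}
\sum_{\gamma:\,V(\gamma)\ni i}u(\gamma)e^{|V(\gamma)|}\le\|J\|_{e^2R}\le1 .
\end{equation}

Thus \eqref{eq:CE} applies to \eqref{eq:gen} when all $|t_i|\le1$. Each $z^\Gamma$ is a monomial in $t$ times a product of factors $J(B)$. So $\kappa_{X^{(n)}}(S)$ is the sum of $\varphi(\Gamma)\prod J(B)$ over the clusters whose monomial is $t_S$. For such a cluster, $S\subseteq V(\Gamma)$ and $|S|\le\sum|B|$. By connectedness, also $1+\diam S\le\prod(1+\diam B)$. Hence, by \eqref{eq:CE} and \eqref{eq:poly},
\[
\sum_{S\ni0}|\kappa_{X^{(n)}}(S)|R^{|S|}(1+\diam S)
\le\sum_{\Gamma:\,V(\Gamma)\ni0}|\varphi(\Gamma)|u^\Gamma\le\|J\|_{e^2R}.
\]

The contribution of a cluster does not depend on $n$, and the last bound is uniform in $n$. So the cumulants converge to a translation invariant limit that satisfies the same bound. Consequently $X^{(n)}$ converges in law to a stationary process. The factor of \eqref{eq:free} at time $0$ converges uniformly to the continuous kernel \eqref{eq:kernel}, so the limit has that kernel. By uniqueness, it has the law of ${\bf X}$.
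\end{proof}

\begin{lemma}\label{l:KtoY}
Let $\kappa$ be a weight with $\|\kappa\|_e\le1/8$, and let $\kappa^\circ$ be obtained from it by setting its values on singletons to zero. There is a chain ${\bf Y}$ with $\kappa_Y=\kappa$, $\alpha_Y\ge2/5$ and $\beta_Y\le3\|\kappa^\circ\|_e$.
\end{lemma}

\begin{proof}
Let $Q_\Lambda(x)$ be the right side of \eqref{eq:Q}, computed with $\kappa$. Averaging $Q_\Lambda$ over $x_i$ gives $Q_{\Lambda\setminus\{i\}}$, and $Q_\emptyset=1$.

We have $Q_\Lambda=\Xi(z)$, where the polymers are the nonempty sets $S\subseteq\Lambda$ and $z(S)=\kappa(S)x_S$. Condition \eqref{eq:KP} holds with $u(S)=|\kappa(S)|(1+\diam S)$. So $Q_\Lambda$ is the exponential of a real number, and is positive. The measures $2^{-|\Lambda|}Q_\Lambda$ therefore define a stationary process ${\bf Y}$ with cumulants $\kappa$.

By \eqref{eq:CE}, the conditional probability $Q_{[-k,0]}/(2Q_{[-k,-1]})$ converges uniformly, as $k\to\infty$, to
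\[
p_Y(x_0|x_{-\infty}^{-1})=\tfrac12e^{H(x)},\qquad
H(x)=\sum_{\Gamma:\,\max V(\Gamma)=0}\varphi(\Gamma)z^\Gamma .
\]
Since $|H|\le\|\kappa\|_e\le1/8$, we get $\alpha_Y\ge2/5$.

Let $\tau_j$ be the sum of $|\varphi(\Gamma)|\,|\kappa|^\Gamma$ over the clusters with $0\in V(\Gamma)$ and $\diam V(\Gamma)>j$. Changing $x$ outside $[-j,0]$ changes $H$ by at most $2\tau_j\le1/4$. Hence $\beta_{j,Y}\le e^{2\tau_j}-1\le3\tau_j$.

A cluster of positive diameter that covers $0$ contains a set $S\ni0$ with $|S|\ge2$. Also $\diam V(\Gamma)\,|\kappa|^\Gamma\le u^\Gamma$. So \eqref{eq:CE} gives
\[
\sum_{j\ge0}\tau_j\le\sum_{S\ni0,\ |S|\ge2}u(S)e^{|S|}=\|\kappa^\circ\|_e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mask}]
(1) Put $\kappa(S)=-\lambda^{-|S|}\kappa_X(S)$. Since $\lambda\ge\eps$, Lemma~\ref{l:JtoK} gives
\[
\|\kappa\|_e\le\|\kappa_X\|_{e/\eps}\le\|J\|_{e^3/\eps}\le1/8 .
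\]
Take ${\bf Y}$ from Lemma~\ref{l:KtoY}. By Lemma~\ref{l:add}, every $\kappa_Z(S)$ vanishes. By \eqref{eq:Q}, ${\bf Z}$ is a sequence of fair coin tosses.

(2) We always have $|J(B)|\le1$, so we may assume that $\eps$ is small in terms of $d$ and $\alpha$. If $S\subseteq[-d,0]$ and $|S|\ge2$, then $\kappa_Z(S)=0$. Lemma~\ref{l:add} gives
\begin{equation}\label{eq:small}
|\kappa_X(S)|=\lambda^{|S|}|\kappa_Y(S)|\le C_d\lambda^{|S|}.
\end{equation}

Let $m=\EE X_0$, so that $1-m^2\ge2\alpha$, and put
\[
\psi_i=\frac{x_i}{1+mx_i}=\frac{x_i-m}{1-m^2}.
\]
Summing over the singletons in \eqref{eq:Q} shows that
\[
2^{|\Lambda|}\PP(X_i=x_i,\ i\in\Lambda)=(1+h_\Lambda)\prod_{i\in\Lambda}(1+mx_i),\qquad
h_\Lambda=\sum\prod_j\kappa_X(S_j)\psi_{S_j}.
\]
The last sum is over the nonempty families of disjoint subsets of $\Lambda$, each of size at least two. Write $h=h_{[-d,-1]}$ and $h_{[-d,0]}=h+\psi_0h'$, where $h'$ does not involve $x_0$. Since ${\bf X}$ has order at most $d$,
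\begin{equation}\label{eq:ratio}
2p_X(x_0|x_{-\infty}^{-1})=1+mx_0+\frac{x_0h'}{1+h}.
\end{equation}

For a function $g=\sum_B\hat g(B)x_B$ on the cube and $0<\rho\le1$, let $|g|_\rho=\sum_B|\hat g(B)|\rho^{-|B|}$. This norm is submultiplicative, because $x_Bx_{B'}=x_{B\triangle B'}$. Both $|x_i|_\rho$ and $|\psi_i|_\rho$ are at most $1/(\alpha\rho)$. By \eqref{eq:small}, a term of $h$ or of $x_0h'$ that involves $j$ sites has norm at most $C(d,\alpha)(\lambda/\rho)^j$, and always $j\ge2$.

Choose $\rho=A\lambda$, with $A=A(d,\alpha)$ so large that $|h|_\rho\le1/2$ and $|x_0h'|_\rho\le1/2$. We have $\rho\le1$ because $\eps$ is small. By the geometric series, the last term of \eqref{eq:ratio} has norm at most $1$. Hence $|J(B)|\le\rho^{|B|}\le(2A\eps)^{|B|}$ for $|B|\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:tree}}

Write $f(x)=2p_X(1|x)-1$. For a string $v$ of length $k$, let $g_k(v)$ be the average of $x_{-k-1}f(x)$ over the pasts ending in $v$, under the uniform product measure. For a kernel \eqref{eq:kernel}, the Fourier coefficients of $g_k$ are
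\begin{equation}\label{eq:gk}
\hat g_k(S)=J(S\cup\{-k-1,0\}),\qquad S\subseteq[-k,-1].
\end{equation}

\begin{lemma}\label{l:haar}
The function $g_k$ vanishes on the non-internal strings of ${\bf X}$. Conversely, let $\cT$ be a tree, and suppose that
\begin{equation}\label{eq:haar}
f(x)=\sum_{k\ge0}x_{-k-1}G_k(x_{-k}^{-1})
\end{equation}
with uniform convergence, where each $G_k$ is nonzero exactly on the level $\cI_k$ of $\cT$. Then $g_k=G_k$ and $\cT_X=\cT$.
\end{lemma}

\begin{proof}
If $f$ is constant on the pasts ending in $v$, the average defining $g_k(v)$ is zero. Under \eqref{eq:haar}, averaging term by term gives $g_k=G_k$. So every $v\in\cI_k$ is internal for ${\bf X}$.

Now let $v\notin\cI_k$ have length $k$, and consider the pasts ending in $v$. The terms of index at least $k$ vanish on them, because $\cI$ is closed under taking suffixes. The other terms are constant on them. So $v$ is not internal.
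\end{proof}

\begin{lemma}\label{l:cherry}
Let $\cT$ be finite, of depth $d\ge1$. There are $k<d$ and $v\in\cI_k$ such that both extensions $bv$, $b=\pm1$, are contexts, and
\[
|g(v)|\le C(\cT)\max_{|S|\ge r(\cT)-2}|\hat g(S)|
\]
for every function $g$ on $\{-1,1\}^k$ that vanishes outside $\cI_k$.
\end{lemma}

\begin{proof}
For $v\in\cI_k$, let $\nu(v)$ be the least degree of a function that vanishes outside $\cI_k$ but not at $v$. A generic linear combination of such functions, one for each $v\in\cI_k$, is nonzero on all of $\cI_k$. Hence $\ndeg(\cI_k)=\max_{v\in\cI_k}\nu(v)$.

If $bv$ is internal, then $\nu(v)\le\nu(bv)$. To see this, set $x_{-k-1}=b$ in a function that attains $\nu(bv)$. The result is nonzero at $v$, vanishes outside $\cI_k$, and has no larger degree. So a longest string $v$ with $\nu(v)=r(\cT)-2$ has no internal extension.

Consider the finite-dimensional space of functions vanishing outside $\cI_k$, where $k=l(v)$. By the definition of $\nu(v)$, evaluation at $v$ vanishes on the kernel of the linear map $g\mapsto(\hat g(S))_{|S|\ge\nu(v)}$. It therefore factors through this map, which gives the bound.
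\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tree}]
(1) In \eqref{eq:haar} take $G_k=\theta_k{\bf 1}_{\cI_k}$, with $\theta_k>0$ so small that the $k$-th term contributes at most $2^{-k-4}$ to $\|J\|_{e^3/\eps}$. Apply Lemma~\ref{l:haar} and Theorem~\ref{th:mask}(1).

(2) Write $r=r(\cT)$. For the upper bound, let ${\bf X}$ be masked, and take $v$ from Lemma~\ref{l:cherry}. The values of $p_X(1|\cdot)$ at the two contexts $bv$ differ by $|g_k(v)|$, which is nonzero because $v$ is internal. Since $p_X(1|v)$ is a strict convex combination of these values, $0<\Delta_X(bv)\le|g_k(v)|$. By Lemmas~\ref{l:haar} and~\ref{l:cherry}, formula \eqref{eq:gk} and Theorem~\ref{th:mask}(2),
\[
D_d({\bf X})\le|g_k(v)|\le C\eps^r .
\]

For the lower bound, fix functions $P_k$, $k<d$, of degree at most $r-2$ that are nonzero exactly on $\cI_k$. In \eqref{eq:haar} take $G_k=\theta P_k$, where $\theta=\theta_0\eps^r$. Then $J$ is supported on sets of size at most $r$, so $\|J\|_{e^3/\eps}\le C(\cT)\theta_0$. If $\theta_0=\theta_0(\cT,\alpha)$ is small, ${\bf X}$ has tree $\cT$, satisfies $\alpha_X\ge\alpha$, and is masked by a chain.

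It remains to bound the gaps. The law of $X_{-d}^{-1}$ is uniform up to a factor $1+O(\theta)$, and $f=O(\theta)$. So conditional expectations of $f$ differ by $O(\theta^2)$ from those under the uniform law. For $v\in\cI_k$ and $b=\pm1$, this gives
\[
\Delta_X(bv)=\tfrac12\theta|P_k(v)|+O(\theta^2),
\]
with constants depending only on $\cT$. Every context has the form $bv$. Hence $D_d({\bf X})\ge c\eps^r$ when $\theta_0$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

We begin with the binary alphabet. Put $\theta=\beta/(96e^9K)$, and let ${\bf W}$ be the chain with kernel
\[
p_W(x_0|x_{-\infty}^{-1})=\tfrac12\big(1+\theta x_0x_{-K}(1+x_{-1})\big).
\]
Its internal strings are the empty string and the strings of length less than $K$ that end in $+1$. In particular, the one-letter string $-1$ is a context.

\begin{lemma}\label{l:family}
For $0<\sigma\le1$ and $|s|\le1/50$, there is a chain ${\bf W}^{\sigma,s}$ with mean $s$ and with cumulants $\sigma^{|S|}\kappa_W(S)$ for $|S|\ge2$. Its non-nullness constant is at least $2/5$, and its continuity rates sum to at most $\beta$. Moreover ${\bf W}^{1,0}={\bf W}$. For $l(w)=K$,
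\begin{equation}\label{eq:gapW}
\Delta_{W^{\sigma,s}}(w)=\frac{\theta\sigma^2\,|1+(s+\sigma)w_{-1}|}{2(1+sw_{-K})(1+sw_{-1})},
\end{equation}
and the gaps at shorter strings are zero.
\end{lemma}

\begin{proof}
The weight of ${\bf W}$ satisfies $\|J\|_{e^3}=\theta(K+1)(2e^6+3e^9)\le\beta/16$. By Lemma~\ref{l:JtoK}, $\|\kappa_W\|_e\le\beta/16$. The proposed cumulants thus have norm at most $1/16+e/50<1/8$. Lemma~\ref{l:KtoY} gives the chain and the two bounds.

The kernel of ${\bf W}$ sums to one over $x_{-K}$, so blocks of length $K$ are uniform. In particular ${\bf W}$ has mean zero. Its law on $[-K,0]$ is $2^{-K-1}(1+\theta x_0x_{-K}(1+x_{-1}))$. So the only nonzero cumulants inside $[-K,0]$ are those of $\{-K,0\}$ and $\{-K,-1,0\}$, both equal to $\theta$.

By \eqref{eq:Q}, the law of ${\bf W}^{\sigma,s}$ on $[-K,0]$ is $2^{-K-1}$ times
\[
\prod_{i=-K}^0(1+sx_i)+\theta\sigma^2x_0x_{-K}\big(1+(s+\sigma)x_{-1}\big)\prod_{-K<i<-1}(1+sx_i).
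\]
Blocks of length $K$ are therefore i.i.d.\ with mean $s$. Dividing by the law of the first $K$ coordinates gives \eqref{eq:gapW}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take $C_0=7200e^9$, and first let $N=2$.

Suppose that $\eps\ge C_0\sqrt D$. Let ${\bf X}$ have the kernel $\frac12(1+2Dx_0x_{-1})$. Then $\Delta_X(\pm1)=D$, $\alpha_X\ge2/5$ and $\beta_X=4D/(1-2D)\le6D$, so ${\bf X}\in\cM$. Moreover $\|J\|_{e^3/\eps}=8e^6D/\eps^2\le1/8$. By Theorem~\ref{th:mask}, some chain ${\bf Y}$ turns ${\bf X}$ into fair coin tosses. The same observed law arises when ${\bf X}'$ and ${\bf Y}'$ are both fair coin tosses. This ${\bf X}'$ has no internal string, so it belongs to $\cM$ and has a different truncated tree.

Suppose now that $\eps\ge C_0KD/\beta$. Put $\zeta=\eps/25\le1/50$, so that $\theta\zeta/3\ge D$. Take ${\bf X}={\bf W}$. By \eqref{eq:gapW}, its gap is $\theta\ge D$ at every string of length $K$ ending in $+1$, so ${\bf X}\in\cM$. Take
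\[
{\bf X}'={\bf W}^{1,\zeta}\ \text{ for part (1)},\qquad
{\bf X}'={\bf W}^{1-\zeta,-\zeta}\ \text{ for part (2)}.
\]
In both cases, \eqref{eq:gapW} gives $\Delta_{X'}(w)\ge\theta\zeta/3\ge D$ for every $w$ of length $K$. So ${\bf X}'\in\cM$, and the string $-1$ is internal for ${\bf X}'$. The truncated trees therefore differ.

For (1), let ${\bf Y}$ be i.i.d.\ with mean $\zeta/\lambda=(1-\eps)/25$, and let ${\bf Y}'$ be fair coin tosses. By Lemma~\ref{l:add}, both observed processes have mean $(1-\eps)\zeta$, and cumulants $(1-\eps)^{|S|}\kappa_W(S)$ for $|S|\ge2$. So their laws agree.

For (2), Lemma~\ref{l:add} with $Y_t\equiv-1$ shows that ${\bf X}'$ has the law of the zero inflation of ${\bf X}$ at level $\zeta$. Choose $\eps'$ with $(1-\eps')(1-\zeta)=1-\eps$. Inflating at level $\zeta$ and then at level $\eps'$ is the same as inflating at level $\eps$.

Finally, let $N>2$. In all the processes above, replace $-1$ by $0$, and replace each $+1$ by an independent uniform letter of $\{1,\dots,N-1\}$. This operation commutes in law with contamination. It preserves continuity rates and gaps, and divides the non-nullness constant by at most $N-1$. The new internal strings are those that project onto internal binary strings. So the examples carry over.
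\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\eps$ is at most the stated lower bound, then $\eta\le(3e^2/\alpha)\,2c_0D=D/8$, and Theorem~\ref{th:rec} applies. The upper bounds follow from Theorem~\ref{th:lower}, since one observed law cannot lead an estimator to two different trees.
\end{proof}

\section{Comparisons}\label{sec:comp}

Collet, Galves and Leonardi (2008) and Garcia and Moreira (2013) bound $|p_Z-p_X|$ by $\eps$ times a constant that is at least one. Collet and Galves (2016) obtain a bound of the same kind for more general couplings. Such a bound cannot be $o(\eps)$, even for an i.i.d.\ chain, because contamination moves the frequencies of the letters. Theorem~\ref{th:gap} shows that this displacement cancels in the gaps, which are all that the algorithm uses. It also needs no non-nullness, continuity or stationarity of ${\bf Y}$.

Theorems 3.2 and 3.5 of Garcia and Moreira apply only when $\eps<D_d/4$. In the examples of Theorem~\ref{th:lower}, every nonzero gap at length at most $K$ is at least $D$, so our lower bounds also hold under their gap condition. For fixed $K\ge2$ and $\alpha$, their tolerance thus has the optimal order when $\beta$ is of order one. When $\beta$ is of order $D$, it can be raised to a constant under zero inflation, and to order $\sqrt D$, but no further, under process contamination.

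Garcia and Moreira rank the two regimes by comparing upper bounds that lie within a factor $2$ of each other. Corollary~\ref{cor} shows that the true breakdown levels differ by an unbounded factor when $\beta/\sqrt D\to0$.

Dumont (2014) and Duarte, Ndreca and Prates (2017) estimate a hidden context tree under memoryless noise from a parametric family. Theorem~\ref{th:tree} shows what changes when the contaminant has unknown memory: at any known level $\eps$, a single observed law is compatible with every binary context tree. We know of no earlier lower bound on the breakdown level in these two regimes.

Some questions remain open. The bounds of order $D/\beta$ differ by a factor proportional to $K/\alpha$, and we have not sought sharp bounds for $\beta>1$. The chain ${\bf W}^{\sigma,s}$ is not claimed to have a finite tree. For the subclass of finite trees, our results therefore determine the order of $\eps^*_{\rm proc}$ only when $\beta=O(\sqrt D)$, where the example of order one suffices. Finally, $r(\cT)$ governs when $\cT$ can be confused with the trivial tree. We do not know the corresponding exponent for an arbitrary pair of trees.

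\begin{thebibliography}{99}
\bibitem{BW} P. B\"uhlmann and A. J. Wyner (1999). Variable length Markov chains. \emph{Ann. Statist.} 27, 480--513.
\bibitem{CCKR} J.-R. Chazottes, P. Collet, C. K\"ulske and F. Redig (2007). Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields} 137, 201--225.
\bibitem{CG} P. Collet and A. Galves (2016). Blurred stochastic chains. arXiv:1611.00409.
\bibitem{CGL} P. Collet, A. Galves and F. Leonardi (2008). Random perturbations of stochastic processes with unbounded variable length memory. \emph{Electron. J. Probab.} 13, 1345--1361.
\bibitem{DNP} D. Duarte, S. Ndreca and W. O. Prates (2017). Inference for stochastically contaminated variable length Markov chains. arXiv:1702.06570.
\bibitem{Du} T. Dumont (2014). Context tree estimation in variable length hidden Markov models. \emph{IEEE Trans. Inform. Theory} 60. arXiv:1109.0392.
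\bibitem{FG} R. Fern\'andez and A. Galves (2002). Markov approximations of chains of infinite order. \emph{Bull. Braz. Math. Soc.} 33, 295--306.
\bibitem{FV} S. Friedli and Y. Velenik (2017). \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press.
\bibitem{GL} A. Galves and F. Leonardi (2008). Exponential inequalities for empirical unbounded context trees. arXiv:0710.5900.
\bibitem{GM} N. L. Garcia and L. Moreira (2013). Stochastically perturbed chains of variable memory. arXiv:1305.5747.
\bibitem{KP} R. Koteck\'y and D. Preiss (1986). Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.} 103, 491--498.
\bibitem{Ri} J. Rissanen (1983). A universal data compression system. \emph{IEEE Trans. Inform. Theory} 29, 656--664.
\bibitem{SZ} B. Sturmfels and P. Zwiernik (2013). Binary cumulant varieties. \emph{Ann. Comb.} 17. arXiv:1103.0153.
\bibitem{dW} R. de Wolf (2003). Nondeterministic quantum query and communication complexities. \emph{SIAM J. Comput.} 32, 681--699.
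\end{thebibliography}

\end{document}
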